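# On the torque limit of anisotropic synchronous machines: Periodic orbits, flux circles and operation beyond MTPV

Claude

*Autonomous unpublished manuscript*

**Abstract**

Optimal feedforward torque control selects constant currents in the rotor frame, and the Maximum Torque per Voltage (MTPV) point is regarded as the torque limit at high speed. This paper studies the largest mean torque over *all* trajectories that obey the same instantaneous voltage and current limits, in the standard machine model without iron losses. The limit of the largest mean power at infinite speed is determined exactly, with saturation, cross-coupling and stator resistance included. The characteristic current is assumed to be below the current limit, and the resistive drop below the voltage limit. For every reluctance machine that is anisotropic at zero flux, the limit is *positive*, although the steady-state power tends to zero. With constant inductances and zero resistance, it exceeds 70% of the rated power and is approached by an explicit orbit with two stator frequencies. Two further results hold at finite speed for constant inductances, with or without magnets. At zero resistance, an MTPV point of an anisotropic machine strictly inside the current limit is never optimal, apart from at most two speeds. Under root-mean-square limits, a closed-form test decides whether a steady-state reference is optimal. The gains come with torque ripple.

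## Notation

Space vectors are complex numbers, with $\jmath^2=-1$. $\bar z$: conjugate of $z$. $z\cdot w:=\operatorname{Re}(\bar z w)$: scalar product; gradients refer to it. $\langle f\rangle:=\limsup_{T\to\infty}\frac1T\int_0^T f\,dt$: time mean. $\mathsf E[f]:=\frac1{2\pi}\int_0^{2\pi}f\,d\varphi$: mean over the angle $\varphi$. Torque $m$ and power $\omega m$ are normalized: the physical values are $\frac32n_{\rm p}m$ and $\frac32\omega m$, where $n_{\rm p}$ is the number of pole pairs and $\omega$ is the electrical speed.

## I. Introduction

The torque–speed envelope of a synchronous machine is usually assembled from three strategies: Maximum Torque per Current (MTPC), Maximum Current (MC) and MTPV [3]. One consequence is that the power of a reluctance synchronous machine (RSM) decays like $1/\omega$. This is a standard reason for adding permanent magnets when a wide speed range is needed [4].

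Eldeeb, Hackl, Horlbeck and Kullick [1], [2] solved the underlying optimization problems analytically for affine flux linkages, including stator resistance and mutual inductance. Later work covers saturation and iron losses [5], wound rotors [6] and online tracking of the optimal loci [7]. In all of these works, the target is a steady state. Yet the limits are stated in [1, (5)] for time-varying signals, and the torque is an indefinite quadratic function of the current [1, Remark II.4]. Averaging a trajectory can therefore lose torque. It is thus not evident that the best steady state is the best the machine can do.

Time-varying references have been optimized for permanent-magnet motors with nonsinusoidal back-EMF [8], [9]. There, the variation answers an angle dependence of the machine, whereas the model considered here is time invariant. The closest physical precedent is the switched reluctance motor, whose idealized constant-power speed range becomes unlimited under continuous conduction [10]. That a salient rotor produces torque from two stator frequencies with sum $2\omega$ is classical, and is the principle of the doubly fed reluctance machine [11]. No earlier determination of the resulting limit for an ordinary three-phase synchronous machine is known to the author.

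The main contributions are:

(i) An exact formula for the largest mean power at infinite speed, for saturated machines with stator resistance and characteristic current below the current limit (Theorem IV.1). For RSMs that are anisotropic at zero flux, MTPV falls short by an *unbounded factor*.

(ii) An explicit reference for RSMs with constant inductances, which is asymptotically optimal at zero resistance (Theorem IV.3).

(iii) A proof that MTPV is already suboptimal at finite speed for anisotropic machines with constant inductances and zero resistance, apart from at most two speeds (Theorem IV.5).

(iv) For constant inductances, the exact capability under root-mean-square (rms) limits, and a test that certifies a steady-state reference against all trajectories (Theorem IV.6).

The proofs use known techniques: storage functions [12], averaging of fast oscillations [13], the second-variation test of periodic control [14] and the lossless S-procedure [15], [16]. The required arguments are given in full.

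Section II states the model and the problem. Section III collects preliminaries, and Section IV presents the results. The longer proofs are in Appendices A–D.

## II. Problem formulation

### A. Dynamical model

At constant speed $\omega>0$, the flux linkage $\psi$, current $i$, voltage $u$ and torque $m$ satisfy, in the rotor frame,

$$\dot\psi=u-Ri-\jmath\omega\psi,\qquad i=i(\psi)=\nabla W(\psi),\qquad m=i\cdot\jmath\psi=\operatorname{Im}(\bar\psi\, i).\tag{1}$$

Here $R\ge0$ is the stator resistance and $W$ is the magnetic energy.

**Assumption II.1.** *$W$ is $C^2$, its Hessian is positive definite everywhere, and $|i(\psi)|\to\infty$ as $|\psi|\to\infty$.*

Write $i_0:=i(0)$. Its magnitude $I_0:=|i_0|$ is the characteristic current. The machine is an *RSM* if $i_0=0$. It is *affine* if $\psi=\boldsymbol L i+\psi_{\rm pm}$ with a constant, symmetric, positive definite matrix $\boldsymbol L$. This is the model of [1], where the off-diagonal entry of $\boldsymbol L$ is the mutual inductance $L_{\rm m}$.

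### B. Operation constraints

A solution of (1) on $[0,\infty)$ with measurable $u$ is *admissible* if

$$|u(t)|\le U\quad\text{and}\quad|i(t)|\le I\qquad\text{for all }t\ge0.\tag{2}$$

Throughout, $I>0$ and $RI<U$. The voltage limit is a circle, so none of the gains below is due to overmodulation. The flux of an admissible solution stays in the compact set $K:=\{\psi:|i(\psi)|\le I\}$.

### C. Torque capabilities

Three suprema of the mean torque $\langle m\rangle$ are compared:

- $M_{\rm ss}(\omega)$ is taken over admissible steady states. This is the classical envelope.
- $M_{\rm dyn}(\omega)$ is taken over all admissible solutions.
- $M_{\rm rms}(\omega)$ is taken over periodic solutions with Lipschitz flux, $\langle|u|^2\rangle\le U^2$ and $\langle|i|^2\rangle\le I^2$.

The corresponding powers are $P_{\rm ss}:=\omega M_{\rm ss}$, $P_{\rm dyn}:=\omega M_{\rm dyn}$ and $P_{\rm rms}:=\omega M_{\rm rms}$.

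## III. Mathematical preliminaries: Balances, principal axes and flux circles

### A. Power and voltage balances

Since $i\cdot\dot\psi=\frac{d}{dt}W$ has zero mean, every periodic solution of (1) satisfies

$$\omega\langle m\rangle=\langle u\cdot i-R|i|^2\rangle,\tag{3}$$

$$\langle|u|^2\rangle=R^2\langle|i|^2\rangle+2R\omega\langle m\rangle+\langle|\dot\psi+\jmath\omega\psi|^2\rangle.\tag{4}$$

### B. Affine machines in principal axes

Let $L_{\min}\le L_{\max}$ be the eigenvalues of $\boldsymbol L$. A fixed rotation of the frame preserves (1) and (2). Choose the real axis as the eigendirection of $L_{\min}$. Then

$$i=g\psi+h\bar\psi+i_0,\qquad m=h\operatorname{Im}(\bar\psi^2)+\operatorname{Im}(\bar\psi\, i_0),\tag{5}$$

where $g+h=1/L_{\min}$ and $g-h=1/L_{\max}$. Put $G:=g^2+h^2$. The machine is *anisotropic* if $h>0$.

The machine is called *aligned* if $i_0$ is real or purely imaginary. Every affine RSM is aligned. An anisotropic machine with its magnet on the $d$- or $q$-axis is aligned exactly when $L_{\rm m}=0$.

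For an anisotropic affine RSM with $R=0$, the base speed, MTPV cut-in speed and rated power are the familiar quantities

$$\omega_{\rm b}:=\frac UI\,\frac{g^2-h^2}{\sqrt G},\qquad\omega_{\rm v}:=\frac UI\sqrt G,\qquad P_{\rm nom}:=\frac{hUI}{\sqrt G}.\tag{6}$$

### C. Flux circles

A flux vector at rest in the stator describes a circle in the rotor frame. On that circle, the current in flux-oriented coordinates is

$$c(\rho,\varphi):=e^{-\jmath\varphi}\,i(\rho e^{\jmath\varphi}).$$

By Assumption II.1, $i$ is an open map, so $|i|$ has no local maximum. Hence the continuous function $\iota(\rho):=\max_\varphi|c(\rho,\varphi)|$ increases strictly from $I_0$ to infinity. If $I_0<I$, there is a unique $\rho_{\max}>0$ with $\iota(\rho_{\max})=I$.

## IV. Operation strategies

### A. The power limit at high speed (considering saturation and $R$)

For $0\le\rho\le\rho_{\max}$, with $c=c(\rho,\varphi)$, define

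$$H(\rho,\kappa):=\mathsf E\big[\,U|c-\kappa|+R\kappa\operatorname{Re}c-R|c|^2\,\big],\qquad\Pi(\rho):=\min_{\kappa\in\mathbb R}H(\rho,\kappa).\tag{7}$$

The minimization is scalar and convex. For $R=0$, the ratio $\Pi(\rho)/U$ is the least mean distance of the closed curve $c(\rho,\cdot)$ from a point of the real axis.

**Theorem IV.1** (Exact high-speed limit). *Let Assumption II.1 hold, with $RI<U$ and $I_0<I$. Then*

$$\boxed{\ \lim_{\omega\to\infty}P_{\rm dyn}(\omega)=P_\infty:=\max_{0\le\rho\le\rho_{\max}}\Pi(\rho),\qquad\lim_{\omega\to\infty}P_{\rm ss}(\omega)=\Pi(0)=UI_0-RI_0^2.\ }\tag{8}$$

*The value $P_\infty$ is approached by admissible periodic orbits.*

The proof is in Appendix A. A steady state at high speed must have almost zero flux, so it reaches only $\rho=0$. A general trajectory can hold a flux of any magnitude $\rho<\rho_{\max}$ nearly at rest in the stator, where it serves as a field excitation.

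If $I_0>I$, no admissible solution exists at high speed (Appendix A1). Thus only the borderline case $I_0=I$ is left out.

**Corollary IV.2.** *Under the assumptions of Theorem IV.1, the following hold.*

*(a) Let the machine be an RSM, possibly saturated, for which the Hessian of $W$ at zero has distinct eigenvalues. Then $P_\infty>0$, whereas $P_{\rm ss}(\omega)\to0$.*

*(b) For an affine RSM with $R=0$,*

$$\boxed{\ P_\infty=\frac{UI}{2}\Big(1-\frac{L_{\min}}{L_{\max}}\Big).\ }\tag{9}$$

*(c) For an anisotropic affine machine with $R=0$, the two limits in (8) coincide if and only if the machine is aligned and $2h\rho_{\max}\le I_0$.*

In case (b) with $h>0$, one has $P_\infty/P_{\rm nom}=\sqrt G/(g+h)>1/\sqrt2$, whatever the saliency ratio.

In case (c), suppose that the magnet lies on the axis of least inductance, as is usual. Then $\rho_{\max}=L_{\min}(I-I_0)$. The classical limit is exceeded exactly when $(1-L_{\min}/L_{\max})(I-I_0)>I_0$.

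### B. Two-frequency operation of reluctance machines (considering $R$ and $L_{\rm m}$)

**Theorem IV.3** (Explicit reference). *Consider an anisotropic affine RSM and put $U_0:=U-RI$. Let $\omega$ be large enough that*

$$y:=L_{\min}\sqrt{I^2-\frac{U_0^2}{\omega^2(L_{\max}^2-L_{\min}^2)}}$$

*is real. Then the orbit*

$$\boxed{\ \psi(t)=\jmath\Big(\frac{U_0}{\omega}\sin\omega t-y\,e^{-\jmath\omega t}\Big)\ }\tag{10}$$

*is admissible and has mean power $hU_0y$. In contrast, $P_{\rm ss}(\omega)\le hU^2/\omega$. If $R=0$, then*

$$P_\infty\sqrt{1-\frac{U^2}{\omega^2I^2(L_{\max}^2-L_{\min}^2)}}\ \le\ P_{\rm dyn}(\omega)\ \le\ P_\infty\Big(1+\frac{\pi U}{2\omega L_{\min}I}\Big).\tag{11}$$

The proof is in Appendix B. The current reference follows from (5). In the stator frame, it is the sum of a direct current and a current of frequency $2\omega$.

**Remark IV.4** (Thermal current limit). Let $R=0$ and $\omega\ge\omega_{\rm b}/2$. Keep the instantaneous voltage limit, but limit only the rms current. A variant of (10), also given in Appendix B, then delivers

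$$P_{\rm nom}\sqrt{1-\omega_{\rm b}^2/(4\omega^2)}.\tag{12}$$

This tends to the *full rated power*.

### C. Suboptimality of MTPV at finite speed

An *MTPV point* is a steady state that attains $M_{\rm ss}(\omega)$ with $|i|<I$.

**Theorem IV.5.** *Consider an anisotropic affine machine with $R=0$. At every speed at which an MTPV point exists, with at most two exceptions,*

$$M_{\rm dyn}(\omega)>M_{\rm ss}(\omega).$$

*There are no exceptions if the machine is aligned. The gain is achieved by arbitrarily small periodic modulations of the voltage angle. At each non-exceptional speed, the strict inequality persists for all sufficiently small $R>0$.*

The proof is in Appendix C. Anisotropy is necessary here. For $h=0$, torque and dynamics are affine and the limits are convex. Limit points of the time means of a trajectory are then admissible steady states, and $M_{\rm dyn}=M_{\rm ss}$ for every $R$.

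### D. When steady-state references are optimal (considering $R$ and $L_{\rm m}$)

For an affine machine and multipliers $\lambda,\mu\ge0$, the steady-state Lagrangian is

$$\mathfrak L(\psi):=m-\lambda\big(|i|^2-I^2\big)-\mu\big(|Ri+\jmath\omega\psi|^2-U^2\big).$$

The pair $(\lambda,\mu)$ is a *multiplier pair* of an admissible steady state $\psi^\star$ if $\nabla\mathfrak L(\psi^\star)=0$ and $\mathfrak L(\psi^\star)=m(\psi^\star)$. Define

$$X:=\mu\omega^2,\qquad Y:=(\lambda+\mu R^2)G,\qquad Z:=h\sqrt{(1-2\mu R\omega)^2+4g^2(\lambda+\mu R^2)^2}.$$

Let $\Lambda$ be the set of nonnegative pairs $(\lambda,\mu)$ that satisfy

$$\boxed{\ Z\le\begin{cases}X+Y,&\text{if }X\le Y,\\ 2\sqrt{XY},&\text{if }X\ge Y.\end{cases}\ }\tag{13}$$

**Theorem IV.6** (Multiplier test). *Let the machine be affine, and let some steady state satisfy both limits strictly. Then*

$$M_{\rm dyn}(\omega)\le M_{\rm rms}(\omega)=\min_{(\lambda,\mu)\in\Lambda}\ \sup_{\psi\in\mathbb C}\mathfrak L(\psi).\tag{14}$$

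*An admissible steady state attains $M_{\rm rms}(\omega)$ if and only if it has a multiplier pair in $\Lambda$. In that case it is also optimal among all solutions satisfying (2).*

**Corollary IV.7.** *For an anisotropic affine RSM with $R=0$, put*

$$\omega_{\rm c}:=\frac UI\sqrt{\frac{g^4+h^4}{G}},\qquad\text{so that}\quad\omega_{\rm b}<\omega_{\rm c}<\omega_{\rm v}.$$

*For $\omega\le\omega_{\rm c}$, all three capabilities coincide. For $\omega>\omega_{\rm c}$,*

$$P_{\rm rms}(\omega)=P_{\rm nom}\sqrt{1+\frac{g^2h^2U^2}{GI^2\omega^2}}\ >\ P_{\rm ss}(\omega).\tag{15}$$

Both results are proved in Appendix D. For this machine under the instantaneous limits (2), the classical envelope is therefore exact up to $\omega_{\rm c}$. By Theorem IV.5, it is exceeded at every speed above $\omega_{\rm v}$.

### E. Torque ripple and scope

**Remark IV.8** (Ripple is necessary). For an aligned affine machine, (5) factors as $m=\ell_1\ell_2$ with real affine functions $\ell_1,\ell_2$. On an admissible periodic orbit with $m>0$, both factors may be taken positive. The mean flux is an admissible steady state, so the Cauchy–Schwarz inequality gives

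$$\langle\sqrt m\rangle^2\le\langle\ell_1\rangle\langle\ell_2\rangle=m(\langle\psi\rangle)\le M_{\rm ss}.$$

Hence no such orbit with constant torque exceeds the classical envelope.

**Remark IV.9** (Size of the ripple). Along (10),

$$m(t)=\langle m\rangle(1-\cos2\omega t)-hy^2\sin2\omega t.$$

As $\omega\to\infty$, the ripple amplitude tends to the fraction $L_{\min}/L_{\max}$ of the rated torque $(L_{\max}-L_{\min})I^2/2$, while the mean torque decays like $1/\omega$. The ripple is a single harmonic. It cancels exactly for two identical machines on one shaft whose orbits are shifted by a quarter period.

**Remark IV.10** (Finite inertia). An admissible periodic orbit for speed $\omega$ can be used as a function of the accumulated rotor angle $\theta$, in place of $\omega t$. At an actual speed $0<\omega'\le\omega$, it requires the voltage $(\omega'/\omega)u+(1-\omega'/\omega)Ri$, which satisfies (2). With inertia $\Theta$ and a load equal to the mean torque,

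$$\frac{d(\omega'^2)}{d\theta}=\frac{3n_{\rm p}^2}{\Theta}\,\big(m-\langle m\rangle\big).$$

For large $\Theta$, this yields a periodic motion with maximum speed $\omega$ and speed ripple $O(1/\Theta)$.

**Remark IV.11** (Limitations). As in [1], iron losses are not modeled. A flux at rest in the stator sweeps the rotor at frequency $\omega$, so rotor losses will limit the gain in a real machine. No experiments are reported. Under (2), the exact value of $M_{\rm dyn}$ at finite speed is not determined in general. For the RSM of Corollary IV.7, optimality of the steady state under (2) remains open for $\omega_{\rm c}<\omega\le\omega_{\rm v}$.

### F. Numerical illustration

Table I evaluates the formulas for an RSM with $R=0$, $U=I=L_{\min}=1$ and $L_{\max}=5$. Here $\omega_{\rm b}=0.277$, $\omega_{\rm c}=0.546$, $\omega_{\rm v}=0.721$ and $P_{\rm nom}=0.555$.

| strategy | voltage / current limit | $\omega=1$ | $1.5$ | $2$ | $4$ | $\infty$ |
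|---|---|---|---|---|---|---|
| MTPV | peak / peak | 0.400 | 0.267 | 0.200 | 0.100 | 0 |
| orbit (10) | peak / peak | 0.392 | 0.396 | 0.398 | 0.399 | 0.400 |
| variant (12) | peak / rms | 0.549 | 0.552 | 0.553 | 0.554 | 0.555 |
| optimum (15) | rms / rms | 0.585 | 0.568 | 0.562 | 0.557 | 0.555 |

Table I: *Mean power of the strategies, rounded to three decimals.*

## Appendix

### A. Proof of Theorem IV.1 and Corollary IV.2

For $\rho\le\rho_{\max}$, one has $|c|\le I$ and hence $H\ge(U-RI)|\kappa|-UI-RI^2$. The minimizers in (7) thus lie in a fixed compact interval, and $\Pi$ is continuous.

At $\rho=0$, one has $\mathsf E[c]=0$ and $\mathsf E|c-\kappa|=\mathsf E|i_0-\kappa e^{\jmath\varphi}|\ge I_0$. Therefore $\Pi(0)=H(0,0)=UI_0-RI_0^2$.

*1) Trajectories follow flux circles.* On an admissible solution, the derivative of $e^{\jmath\omega t}\psi$ has modulus at most $U+RI$. So for $t_0\le t\le t_0+2\pi/\omega$,

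$$\big|\psi(t)-e^{-\jmath\omega(t-t_0)}\psi(t_0)\big|\le\frac{2\pi(U+RI)}{\omega}.\tag{16}$$

The whole circle of radius $|\psi(t_0)|$ lies within this distance of $K$. By uniform continuity of $i$ near $K$,

$$\iota(|\psi(t_0)|)\le I+o(1)\qquad(\omega\to\infty),\tag{17}$$

uniformly in $t_0$ and in the solution. If $I_0>I$, this is impossible for large $\omega$. If $I_0<I$, it gives $|\psi(t_0)|\le\rho_{\max}+o(1)$.

*2) Upper bound.* Fix $\varepsilon>0$. Formula (7) defines $H$ as a continuous function for all $\rho\ge0$. The set $\{H<P_\infty+\varepsilon\}$ is relatively open. Its section at each $\rho$ is convex, is nonempty for $\rho\le\rho_{\max}$, and contains $\kappa=0$ for small $\rho$.

A partition of unity therefore gives a number $\delta>0$ and a continuous function $\kappa:[0,\infty)\to\mathbb R$, vanishing near $0$, such that

$$H(\rho,\kappa(\rho))<P_\infty+\varepsilon\qquad\text{for }0\le\rho\le\rho_{\max}+\delta.\tag{18}$$

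Define the $C^1$ storage function

$$V(\psi):=W(\psi)-\int_0^{|\psi|}\kappa(s)\,ds.$$

At $\psi=\rho e^{\jmath\varphi}$, its gradient is $e^{\jmath\varphi}(c-\kappa(\rho))$. In particular, $\nabla V\cdot\jmath\psi=m$. Along an admissible solution, (1) gives

$$\omega m+\dot V=\nabla V\cdot(u-Ri)\le F(\psi):=U|\nabla V|-R\,\nabla V\cdot i.$$

The function $F$ is continuous and independent of $\omega$. Its mean over the circle of radius $\rho$ is exactly $H(\rho,\kappa(\rho))$.

By (16)–(18), the mean of $F(\psi(t))$ over any time window of length $2\pi/\omega$ is at most $P_\infty+\varepsilon+o(1)$, uniformly. Sum over consecutive windows and use that $V$ is bounded on $K$. This gives $\limsup_{\omega\to\infty}P_{\rm dyn}\le P_\infty+\varepsilon$.

*3) Lower bound.* Fix $0<\rho<\rho_{\max}$ and $\varepsilon>0$, and write $c=c(\rho,\varphi)$. Let $\kappa\in\mathbb R$ minimize the smooth coercive function $\mathsf E\big[U\sqrt{|c-\kappa|^2+\varepsilon^2}+R\kappa\operatorname{Re}c\big]$. Set

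$$v(\varphi):=\frac{U(c-\kappa)}{\sqrt{|c-\kappa|^2+\varepsilon^2}},\qquad w:=v-Rc.$$

Stationarity in $\kappa$ says that $\mathsf E[\operatorname{Re}w]=0$. Hence $r(\varphi):=-\int_0^\varphi\operatorname{Re}w$ is $2\pi$-periodic. Define

$$\dot\varphi=-\omega+\frac{\operatorname{Im}w(\varphi)}{\rho},\qquad\psi=\Big(\rho+\frac{r(\varphi)}{\omega}\Big)e^{\jmath\varphi}.$$

For large $\omega$, the angle decreases strictly and $\psi$ is periodic in time. Moreover,

$$e^{-\jmath\varphi}(\dot\psi+\jmath\omega\psi)=\frac{r'(\varphi)\dot\varphi}{\omega}+\jmath\Big(\rho+\frac r\omega\Big)(\dot\varphi+\omega)=w+O(1/\omega).$$

Thus $i=e^{\jmath\varphi}c+O(1/\omega)$, and the required voltage is $u=e^{\jmath\varphi}v+O(1/\omega)$. Since $\max|c|<I$ and $\max|v|<U$, the orbit is admissible for large $\omega$.

Because $\dot\varphi/\omega\to-1$ uniformly, time means converge to angle means. By (3) and $\mathsf E[\operatorname{Re}w]=0$, the mean power converges to

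$$\mathsf E\big[v\cdot c-R|c|^2\big]=\mathsf E\big[v\cdot(c-\kappa)+R\kappa\operatorname{Re}c-R|c|^2\big]\ge\Pi(\rho)-U\varepsilon.$$

The last step uses $s^2/\sqrt{s^2+\varepsilon^2}\ge s-\varepsilon$ for $s\ge0$. Continuity of $\Pi$ now gives $\liminf_{\omega\to\infty}P_{\rm dyn}\ge P_\infty$.

*4) Steady states.* An admissible steady state has $|\psi|\le(U+RI)/\omega$. Hence $i\to i_0$, and (3) gives $\limsup P_{\rm ss}\le\Pi(0)$.

Conversely, fix $v\in\mathbb C$ with $|v|<U$. The steady state $\psi=(v-Ri_0)/(\jmath\omega)$ is admissible for large $\omega$, and its power tends to $v\cdot i_0-RI_0^2$. Taking the supremum over $v$ completes the proof of Theorem IV.1. ∎

*5) Proof of Corollary IV.2.* (a) In the principal axes of the Hessian at zero, $c=g\rho+h\rho e^{-2\jmath\varphi}+o(\rho)$ uniformly in $\varphi$, with $h>0$. Put

$$\gamma:=\mathsf E[\operatorname{Re}c]=O(\rho),\qquad v:=R\gamma+(U-R|\gamma|)e^{-2\jmath\varphi}.$$

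Then $|v|\le U$, so $U|c-\kappa|\ge v\cdot(c-\kappa)$. After this is inserted in (7), the terms in $\kappa$ cancel. Thus

$$\Pi(\rho)\ge\mathsf E[v\cdot c-R|c|^2]=Uh\rho+o(\rho),$$

which is positive for small $\rho$. Also $\Pi(0)=0$.

(b) For an affine machine with $R=0$, shifting $\kappa$ by $g\rho$ gives

$$\Pi(\rho)=U\min_{\kappa\in\mathbb R}\mathsf E|f|,\qquad f:=i_0+h\rho e^{-\jmath\varphi}-\kappa e^{\jmath\varphi}.$$

If $i_0=0$, then $\mathsf E|f|\ge|\mathsf E[e^{\jmath\varphi}f]|=h\rho$, with equality at $\kappa=0$. Since $\rho_{\max}=L_{\min}I$, formula (9) follows.

(c) The case $i_0=0$ follows from (b). Let $i_0=I_0e^{\jmath\beta}\ne0$ and $\rho>0$. Then $\mathsf E|f|\ge|\mathsf E f|=I_0$, with equality exactly when $e^{-\jmath\beta}f$ is real and nonnegative for all $\varphi$. It is real exactly when

$$(h\rho+\kappa)\cos\beta=(h\rho-\kappa)\sin\beta=0.$$

This can be solved for $\kappa$ exactly when the machine is aligned. Then $f=i_0+2h\rho\cos\varphi$ for real $i_0$, and $f=i_0-2\jmath h\rho\sin\varphi$ for imaginary $i_0$. In either case, nonnegativity means $2h\rho\le I_0$. ∎

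### B. Proof of Theorem IV.3 and Remark IV.4

For an affine RSM and $\nu>0$, consider the flux $\psi=ae^{\jmath\nu t}+\bar be^{-\jmath\nu t}$. By (5), the current is $i=Ae^{\jmath\nu t}+\bar Be^{-\jmath\nu t}$, where $A=ga+hb$ and $B=ha+gb$. Consequently,

$$\begin{aligned}\langle m\rangle&=2h\operatorname{Im}(\bar ab),\\ \langle|i|^2\rangle&=G(|a|^2+|b|^2)+4gh\operatorname{Re}(\bar ab),\\ \langle|\dot\psi+\jmath\omega\psi|^2\rangle&=(\omega+\nu)^2|a|^2+(\omega-\nu)^2|b|^2.\end{aligned}\tag{19}$$

Take $\nu=\omega$, $a=U_0/(2\omega)$ and $b=-x+\jmath y$. Then $|\dot\psi+\jmath\omega\psi|=U_0$ at all times, and the mean power is $hU_0y$.

*1) Instantaneous current limit.* The choice $x=a$ gives (10). By the Cauchy–Schwarz inequality,

$$|i|^2\le(|A|+|B|)^2\le(g+h)\Big(\frac{|A|^2}{h}+\frac{|B|^2}{g}\Big)=(g+h)^2\Big(y^2+\frac{(g-h)^2a^2}{gh}\Big).$$

For the stated $y$, the right-hand side equals $I^2$. Hence also $|u|\le RI+U_0=U$, and the orbit is admissible.

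*2) Rms current limit.* For $R=0$, the choice $x=2gha/G$ gives

$$\langle|i|^2\rangle=Gy^2+\frac{(g^2-h^2)^2a^2}{G}.$$

Setting this equal to $I^2$ and solving for $y$ yields (12).

*3) Upper bounds.* By (4), an admissible steady state with $m\ge0$ has $|\psi|\le U/\omega$. Since $m\le h|\psi|^2$, it follows that $P_{\rm ss}\le hU^2/\omega$.

For $R=0$, every admissible solution satisfies

$$\omega m+\tfrac{d}{dt}\big(W-\tfrac g2|\psi|^2\big)=h\,u\cdot\bar\psi\le hU|\psi|.$$

For $t\ge\pi/(2\omega)$, choose $|\tau|\le\pi/(2\omega)$ such that $e^{-\jmath\omega\tau}\psi(t)$ is real. This number differs from $\psi(t+\tau)$ by at most $U|\tau|$. The current limit gives $|\operatorname{Re}\psi(t+\tau)|\le L_{\min}I$. Therefore $|\psi(t)|\le L_{\min}I+\pi U/(2\omega)$, which proves (11). ∎

### C. Proof of Theorem IV.5

*1) The perturbation.* Let $\psi^\star$ be an MTPV point. The torque (5) is a nonconstant harmonic function of $\psi$, so $|\psi^\star|=U/\omega$. Thus $\nabla m(\psi^\star)=2\mu\omega^2\psi^\star$ for some real $\mu$. Put $u^\star:=\jmath\omega\psi^\star$ and $q(z):=h\operatorname{Im}(\bar z^2)$.

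Fix $\nu>0$ with $\omega/\nu\notin\mathbb N$, and apply the voltage

$$u(t)=u^\star e^{\jmath\varepsilon\cos\nu t}.$$

The equation $\dot\delta+\jmath\omega\delta=u-u^\star$ has a unique solution of period $2\pi/\nu$, and the solution operator is bounded in the supremum norm. Since $u-u^\star=-\varepsilon\omega\psi^\star\cos\nu t+O(\varepsilon^2)$,

$$\delta=-\varepsilon\omega\psi^\star\,\frac{\nu\sin\nu t+\jmath\omega\cos\nu t}{\nu^2-\omega^2}+O(\varepsilon^2).$$

For small $\varepsilon$, the orbit $\psi^\star+\delta$ is admissible and satisfies the current limit strictly.

From $\jmath\omega\langle\delta\rangle=\langle u-u^\star\rangle$ and $|u|=|u^\star|$, one obtains

$$\nabla m(\psi^\star)\cdot\langle\delta\rangle=2\mu\,u^\star\cdot\langle u-u^\star\rangle=-\mu\langle|u-u^\star|^2\rangle.$$

Adding the quadratic term $\langle q(\delta)\rangle$ gives

$$\langle m\rangle-m(\psi^\star)=\frac{\varepsilon^2}{2}\Big(\frac{\omega^2q(\psi^\star)}{\nu^2-\omega^2}-\mu U^2\Big)+O(\varepsilon^3).$$

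Suppose that $q(\psi^\star)\ne0$. Then the bracket is positive for $\nu$ close to $\omega$ on the appropriate side. Fix such a $\nu$. Every sufficiently small $\varepsilon\neq0$ then gives a strict gain.

*2) Exceptional speeds.* If $q(\psi^\star)=0$, then $\psi^\star$ lies on a principal axis. Stationarity of $m$ along the circle through $\psi^\star=\rho e^{\jmath\varphi}$ reads

$$2h\rho^2\cos2\varphi+\psi^\star\cdot i_0=0.$$

Hence $2hU/\omega$ equals $|\operatorname{Re}i_0|$ or $|\operatorname{Im}i_0|$. This allows at most two speeds.

For an aligned machine, the same equation forces $i_0$ to lie on the axis of $\psi^\star$. Then $m$ is odd under reflection in that axis, and it is a nonzero trigonometric polynomial on the circle. So $m(\psi^\star)=0$, while $m>0$ at admissible points arbitrarily close to $\psi^\star$. This contradicts optimality.

*3) Small resistance.* Multiply the flux orbit by a factor slightly below one. The gain remains strict, and both limits now hold strictly. The same flux orbit is therefore admissible for small $R$, with unchanged torque. By compactness of $K$, the value $M_{\rm ss}$ is upper semicontinuous in $R$. Hence the strict inequality persists. ∎

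### D. Proof of Theorem IV.6 and Corollary IV.7

*1) Frequency decomposition.* Expand a periodic Lipschitz flux as

$$\psi=\psi_0+\sum_{\nu>0}\big(a_\nu e^{\jmath\nu t}+\bar b_\nu e^{-\jmath\nu t}\big).$$

The offset $i_0$ affects only the constant mode. By Parseval's identity, (4) and (19),

$$\big\langle m-\lambda(|i|^2-I^2)-\mu(|u|^2-U^2)\big\rangle=\mathfrak L(\psi_0)-\sum_{\nu>0}N_\nu(a_\nu,b_\nu),\tag{20}$$

where

$$\begin{aligned}N_\nu(a,b):={}&\big(\mu(\omega+\nu)^2+Y\big)|a|^2+\big(\mu(\omega-\nu)^2+Y\big)|b|^2\\&+4gh(\lambda+\mu R^2)\operatorname{Re}(\bar ab)-2h(1-2\mu R\omega)\operatorname{Im}(\bar ab).\end{aligned}$$

This Hermitian form has nonnegative diagonal entries and an off-diagonal entry of modulus $Z$. Its determinant is

$$(\mu\nu^2-X+Y)^2+4XY-Z^2.$$

The infimum over $\nu>0$ is $(X+Y)^2-Z^2$ if $X\le Y$, and $4XY-Z^2$ if $X\ge Y$. Hence all $N_\nu$ are positive semidefinite exactly when $(\lambda,\mu)\in\Lambda$. Since $N_\nu$ is affine in the multipliers, $\Lambda$ is convex.

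*2) Upper bounds.* For $(\lambda,\mu)\in\Lambda$, identity (20) gives $M_{\rm rms}\le\sup\mathfrak L$.

Now take any admissible solution on $[0,T]$. Close it to a periodic flux curve by a straight segment traversed in unit time. This changes the means of $m$, $|i|^2$ and $|u|^2$ by $O(1/T)$. Applying (20) and letting $T\to\infty$ gives $M_{\rm dyn}\le\sup\mathfrak L$.

*3) Exactness.* Let $\mathcal S$ be the closure of the set of triples $(\langle m\rangle,\langle|i|^2\rangle,\langle|u|^2\rangle)$ of all periodic Lipschitz flux curves. This set is convex. Indeed, two curves can each be run for many periods and joined by straight segments of unit duration, which approximates any convex combination of their triples.

The value $M_{\rm rms}$ is finite, because $|m|\le C(1+|i|^2)$ for some constant $C$. Mixing with the strictly feasible steady state shows that it equals the constrained supremum over $\mathcal S$. The same steady state provides Slater's condition. The convex multiplier theorem therefore yields $\lambda,\mu\ge0$ for which the left-hand side of (20) never exceeds $M_{\rm rms}$.

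Scaling a single harmonic shows that every $N_\nu$ is positive semidefinite, so $(\lambda,\mu)\in\Lambda$. Constant curves give $\sup\mathfrak L\le M_{\rm rms}$. This proves (14).

*4) The test.* Suppose that an admissible steady state $\psi^\star$ attains $M_{\rm rms}$. Every minimizing pair in (14) satisfies

$$m(\psi^\star)\le\mathfrak L(\psi^\star)\le\sup\mathfrak L=m(\psi^\star).\tag{21}$$

It is therefore a multiplier pair of $\psi^\star$.

Conversely, the quadratic part of $\mathfrak L$ is at most $(Z-X-Y)|\psi|^2$, so $\mathfrak L$ is concave for every pair in $\Lambda$. If such a pair is a multiplier pair of $\psi^\star$, then $\sup\mathfrak L=m(\psi^\star)$, and (14) proves optimality. ∎

*5) Proof of Corollary IV.7.* The steady state $\psi=0$ is strictly feasible. On $\Lambda$, one has $\sup\mathfrak L=\lambda I^2+\mu U^2$.

First let $\omega_{\rm b}\le\omega\le\omega_{\rm c}$. Define $\chi$ by $\omega^2I^2/U^2=G-2gh\chi$, so that $gh/G\le\chi\le2gh/G<1$. Take

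$$\psi^\star=\frac U\omega e^{\jmath\varphi},\qquad\cos2\varphi=-\chi,\qquad\sin2\varphi=-\sqrt{1-\chi^2}.$$

This steady state satisfies both limits with equality. The choice $\lambda=\chi/(2g\sqrt{1-\chi^2})$ gives $Z=h/\sqrt{1-\chi^2}$ and $Z/2\le Y\le Z$. Choose $\mu$ such that $X=Z-Y$. Then (13) holds, and

$$\lambda I^2+\mu U^2=\frac{U^2}{\omega^2}\,h\sqrt{1-\chi^2}=m(\psi^\star).$$

So all three capabilities coincide. At $\omega_{\rm b}$, one has $\mu=0$. The same point and multipliers then serve at every lower speed.

Now let $\omega>\omega_{\rm c}$, and put $S:=\sqrt{I^2+g^2h^2U^2/(G\omega^2)}$. On the subset $\{4XY\ge Z^2\}$ of $\Lambda$,

$$\lambda I^2+\mu U^2\ \ge\ \lambda S^2+\frac{h^2U^2}{4\omega^2G\lambda}\ \ge\ \frac{hUS}{\omega\sqrt G}.$$

Equality holds for $\lambda=hU/(2\omega\sqrt G\,S)$ and $4XY=Z^2$. At this pair, $X>Y$ is equivalent to $Z>2Y$. That inequality reduces to $\omega^2GI^2/U^2>g^4+h^4$, which is $\omega>\omega_{\rm c}$.

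Near this pair, the subset therefore coincides with $\Lambda$. The pair is thus a local minimizer over the convex set $\Lambda$, and hence a global one. This proves the equality in (15).

Finally, $X+Y>Z$ at this pair, so $\psi=0$ is the only maximizer of $\mathfrak L$. Its torque is zero. By (21), no steady state attains $M_{\rm rms}$. Since $M_{\rm ss}$ is attained, the inequality in (15) is strict. ∎
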